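\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\En}{\mathcal E}

\title{\textbf{Optimal Couplings for Tempered Linear Processes with a Critical Filter}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how closely, in probability and under the best coupling, the normalized partial sums of
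\[
X_{N,n}=\sum_{j\ge1}e^{-\lambda_Nj}\frac{\ell(j)}{j}\eps_{n-j}
\]
can follow their L\'evy limit. The innovations are i.i.d.\ and centered, $\ell$ is positive and slowly varying, and $L(N)=\sum_{j\le N}\ell(j)/j$ diverges. The tempering may be absent, weak, moderate, or strong below an explicit threshold. The answers involve a scale $\kappa_N=(\ell(N)/L(N))^{1+o(1)}$, where $\ell(N)/L(N)$ is the relative size of the second-order term found by Yu. If the innovations have a moment of order above two, the optimal error over all couplings and normalizations has order $\kappa_N^2$ in the uniform, $J_1$ and $M_1$ metrics. In this case we also find the exact asymptotics in $J_1$ and $M_1$ for Yu's normalization: when $\ell\equiv1$ and $N\lambda_N$ is bounded, the least probability of an error above $x(\log\log N/\log N)^2$ tends to $2\Phi(\sqrt3/x)-1$. In the domain of attraction of an $\alpha$-stable law with $1<\alpha<2$, no coupling and no normalization gives an $M_1$ error $o(\kappa_N)$. This bound is sharp when the tails are Pareto up to a polynomially smaller remainder.
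\end{abstract}

\section{Introduction}

A functional limit theorem allows a normalized partial-sum path to be placed near a copy of its limit on one probability space. For independent summands with enough moments, the attainable distance was found by Koml\'os, Major and Tusn\'ady \cite{KMT,Major}. For a linear process $\sum_j a_j\eps_{n-j}$, one usually first compares the partial sums with a multiple of the partial sums of the innovations. We call this the synchronous coupling.

This paper concerns the critical filter
\[
a_j=\frac{\ell(j)}j,\qquad L(x)=\sum_{1\le j\le x}a_j\longrightarrow\infty .
\]
Xu \cite{Xu} proved finite-dimensional convergence of its partial sums to a stable L\'evy motion. Yu \cite[Theorem 1.5]{Yu} introduced the tempering factor $e^{-\lambda_Nj}$ and proved functional convergence. For a Brownian limit this holds in $J_1$ under a $(2+\delta)$th moment. For a non-Gaussian limit it holds in $M_1$, as in the work of Avram and Taqqu \cite{AT} on summable filters. When $N\lambda_N$ has a finite limit, Yu also showed that the synchronous error, divided by $\ell(N)/L(N)$, has a nondegenerate limit \cite[Theorem 1.9]{Yu}. That convergence is functional in the Brownian case with a $(2+\delta)$th moment. For $\alpha<2$ it is only finite-dimensional and does not bound the distance between paths.

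We ask whether $\ell(N)/L(N)$ is the true accuracy of the first-order theorem, or only a property of the synchronous coupling. The closest earlier work is that of Li and Wu \cite{LW}. For summable filters with polynomially decaying tails and innovations with $p>2$ moments, they obtain sharp conditions for almost sure Brownian approximation in the uniform metric. They improve on the synchronous coupling by correcting its large errors at a small cost in total variation, and they prove lower bounds with quadratic variations. Our upper bounds use the same principle. Here, however, the filter $a_j$ is not summable, the limit may have jumps, and the lower bounds must withstand the time changes allowed by the Skorokhod metrics.

\begin{assumption}[Innovations]\label{a:inn}
The $\eps_j$, $j\in\mathbb Z$, are i.i.d.\ and centered, and one of the following holds.
\begin{enumerate}[label=(\roman*)]
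\item $\alpha=2$, $\E\eps_0^2=1$ and $\E|\eps_0|^{2+\delta}<\infty$ for some $\delta>0$. Then $B_N=\sqrt N$, and $Z$ is a standard Brownian motion, also written $W$.
\item $1<\alpha<2$ and $\Pp(\pm\eps_0>x)=(p_\pm+o(1))x^{-\alpha}\ell_0(x)$, with $p_++p_-=1$ and $\ell_0$ slowly varying. Then $B_N\to\infty$ satisfies $NB_N^{-\alpha}\ell_0(B_N)\to1$, and $Z$ is the centered stable L\'evy motion whose L\'evy measure satisfies $\nu\{y:\pm y>x\}=p_\pm x^{-\alpha}$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Filter]\label{a:fil}
The function $\ell$ is positive and slowly varying, and $L(x)\to\infty$.
\end{assumption}

The sequence $B_n/\ell(n)$ is regularly varying with index $1/\alpha$. We can therefore choose integers $m_N\to\infty$, which we call the \emph{critical lag}, such that
\begin{equation}\label{eq:m}
\frac{B_{m_N}}{\ell(m_N)}\sim\frac{B_N}{L(N)},
\qquad\text{and put}\qquad
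\kappa_N=\frac{B_{m_N}}{B_N}\sim\frac{\ell(m_N)}{L(N)} .
\end{equation}
Lemma~\ref{l:scale} shows that $m_N=o(N)$ and $\kappa_N=(\ell(N)/L(N))^{1+o(1)}$.

\begin{assumption}[Tempering]\label{a:tem}
We have $\lambda_N\ge0$ and $\lambda_Nm_N\to0$.
\end{assumption}

This holds whenever $N\lambda_N$ is bounded, and also in part of the regime $N\lambda_N\to\infty$. The three assumptions are in force throughout. Set $b_{N,j}=e^{-\lambda_Nj}a_j$ and
\[
X_{N,n}=\sum_{j\ge1}b_{N,j}\eps_{n-j},\qquad
S_N(t)=\sum_{1\le n\le Nt}X_{N,n},\qquad
Q_N=\sum_{j\le N}b_{N,j}.
\]
For a deterministic normalization $q_N>0$, define
\[
Y_N(t)=\frac{S_N(t)}{B_Nq_N}\quad(0\le t\le1),\qquad
\theta_N=\frac{L(m_N)}{q_N}-1 .
\]
The normalization in \cite[Theorem 1.5]{Yu} is $q_N=Q_N$.

On $D[0,1]$ let $d_U(x,y)=\|x-y\|$ be the uniform distance. Let $d_{J_1}(x,y)$ be the infimum of $\|A-\mathrm{id}\|\vee\|x-y\circ A\|$ over increasing homeomorphisms $A$ of $[0,1]$. Let $d_{M_1}(x,y)$ be the infimum, over parametric representations of the two completed graphs, of the larger of the uniform distances in time and in space. Then $d_{M_1}\le d_{J_1}\le d_U$; see \cite[Chapter 12]{Whitt}. For $*\in\{U,J_1,M_1\}$ put
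\[
\Delta_*(X,Y;r)=\inf\Pp\{d_*(X,Y)>r\},
\]
where the infimum runs over all couplings of the two laws. We call $\rho_N$ the optimal order if this quantity tends to $0$ when $r/\rho_N\to\infty$ and to $1$ when $r/\rho_N\to0$. The coupling may depend on $N$ and $r$.

\begin{theorem}[Optimal order for a Brownian limit]\label{t:order}
Let $\alpha=2$.
\begin{enumerate}[label=(\roman*)]
\item If $q_N=L(m_N)$ and $r_N/\kappa_N^2\to\infty$, then $\Delta_U(Y_N,W;r_N)\to0$.
\item For every choice of $q_N$, if $r_N=o(\kappa_N^2)$, then $\Delta_{M_1}(Y_N,W;r_N)\to1$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Exact asymptotics for a Brownian limit]\label{t:exact}
Let $\alpha=2$. Suppose that $\theta_N\to0$ and $|\theta_N|/\kappa_N\to\infty$, which is always the case for $q_N=Q_N$. Then, for $*\in\{J_1,M_1\}$ and every $x>0$,
\[
\Delta_*(Y_N,W;x\theta_N^2)\longrightarrow2\Phi\Bigl(\frac{\sqrt3}{4x}\Bigr)-1,
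\]
where $\Phi$ is the standard normal distribution function. In the uniform metric the optimal order is also $\theta_N^2$.
\end{theorem}

\begin{theorem}[Optimal order for a stable limit]\label{t:stable}
Let $1<\alpha<2$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that, for some $\delta>0$,
\begin{equation}\label{eq:tail}
\Pp(\pm\eps_0>x)=p_\pm x^{-\alpha}+O(x^{-\alpha-\delta}),\qquad B_N=N^{1/\alpha}.
\end{equation}
If $q_N=Q_N$ and $r_N/\kappa_N\to\infty$, then $\Delta_{M_1}(Y_N,Z;r_N)\to0$.
\item With or without \eqref{eq:tail}, and for every choice of $q_N$, if $r_N=o(\kappa_N)$, then $\Delta_{M_1}(Y_N,Z;r_N)\to1$.
\end{enumerate}
\end{theorem}

\begin{remark}[Why the exponent changes at $\alpha=2$]
In both cases the lags beyond $m_N$ produce a drift that a different coupling can hide in the noise. For $\alpha=2$, what remains is a relative error $\kappa_N$ in fluctuations of size $\kappa_N$. For $\alpha<2$, the response to one large innovation keeps rising by about $\kappa_N$ each time the lag doubles. The other innovations interrupt this rise with small descents, and no time change can remove the resulting pattern.
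\end{remark}

\begin{example}[The harmonic filter]
Let $\ell\equiv1$ and $B_N=N^{1/\alpha}$. Then $\kappa_N\sim1/\log N$ and $m_N\sim N/(\log N)^\alpha$, and Assumption~\ref{a:tem} reads $N\lambda_N=o((\log N)^\alpha)$. The optimal order is $(\log N)^{-2}$ for $\alpha=2$ with the best normalization. It is $(\log N)^{-1}$ in $M_1$ for $\alpha<2$ under \eqref{eq:tail}. If $\alpha=2$ and $N\lambda_N$ is bounded, then $Q_N-L(m_N)=2\log\log N+O(1)$. Hence
\[
\Delta_{J_1}\Bigl(\frac{S_N}{\sqrt N\,Q_N},\,W;\ x\Bigl(\frac{\log\log N}{\log N}\Bigr)^2\Bigr)
\longrightarrow2\Phi\Bigl(\frac{\sqrt3}{x}\Bigr)-1 .
\]
\end{example}

Thus, for a Brownian limit, the accuracy supplied by the second-order theorem can essentially be squared, and no further improvement is possible. For a stable limit it is essentially the true barrier, and under \eqref{eq:tail} it can be reached by the whole path.

The Gaussian lower bounds use the truncated variation of {\L}ochowski \cite{Loch} and its central limit theorem, due to {\L}ochowski and Mi{\l}o\'s \cite{LM}. Following a Brownian path by an adapted function of small energy is the pursuit problem of Lifshits and Setterqvist \cite{LS}. The new ingredient behind Theorem~\ref{t:exact} is a pursuit combined with a random clock, whose cost matches the truncated-variation bound exactly (Proposition~\ref{p:two}).

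Section~\ref{s:pre} contains the auxiliary results. Section~\ref{s:gauss} proves Theorems~\ref{t:order} and~\ref{t:exact}, and Section~\ref{s:stable} proves Theorem~\ref{t:stable}.

\section{Preliminaries and technical lemmas}\label{s:pre}

Write $m=m_N$, $\kappa=\kappa_N$, and
\[
\mu_j=\frac{b_{N,j}}{L(m)},\qquad \bar S_N=\frac{S_N}{B_NL(m)},\qquad\text{so that}\qquad Y_N=(1+\theta_N)\bar S_N .
\]
The process $Z$ is taken two-sided, with $Z(0)=0$ and $\mathcal F_t=\sigma(Z(s):s\le t)$. The symbol $\|\cdot\|_p$ denotes the $L^p(\Pp)$ norm. Estimates are asserted for large $N$. Gluing of couplings gives
\begin{equation}\label{eq:glue}
\Delta_*(X,X'';r+r')\le\Delta_*(X,X';r)+\Delta_*(X',X'';r'),
\end{equation}
and $\Delta_*(X,Y;0)$ is the total variation distance $d_{\rm TV}(X,Y)$ between the laws.

\subsection{The critical lag}

\begin{lemma}[Coefficients]\label{l:scale}
Fix $a>0$ and $\eta\in(0,1)$.
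\begin{enumerate}[label=(\roman*)]
\item We have $m/N\to0$, $\kappa\to0$, $\kappa=N^{o(1)}$, $\kappa\sim\ell(m)/L(m)$ and $\kappa=(\ell(N)/L(N))^{1+o(1)}$.
\item $\sigma_a:=\sum_{j\le am}\mu_j=1+\kappa\log a+o(\kappa)$.
\item $Q_N/L(m)=1+O(\kappa^{1-\eta})$ and $\kappa^{-1}(Q_N/L(m)-1)\to\infty$.
\item With $n=\lfloor am\rfloor$, $N\ge N_0(a)$ and $C_\eta$ independent of $a$,
\begin{equation}\label{eq:potter}
\mu_j\le C_\eta\,\kappa\,j^{-1}\max(j/n,n/j)^\eta,\qquad j\ge1 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We use standard facts from \cite{BGT}. The function $L$ is slowly varying, $\ell=o(L)$, and Potter's bound $\ell(j)/\ell(n)\le C_\eta\max(j/n,n/j)^\eta$ holds for all positive integers $j,n$.

By \eqref{eq:m}, the ratio of the values of $B_n/\ell(n)$ at $m$ and at $N$ is asymptotic to $\ell(N)/L(N)$. Hence $m/N$ and $\kappa$ tend to zero and are $N^{o(1)}$, and $N/m=\kappa^{-\alpha+o(1)}$. Potter's bound now gives $\ell(N)=\ell(m)\kappa^{o(1)}$ and
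\[
L(N)-L(m)=O(\ell(m)\kappa^{-\eta})=O(L(N)\kappa^{1-\eta}).
\]
This proves (i), and (iv) follows because $\ell(n)\sim\ell(m)$. For (ii), use $L(am)-L(m)=(\log a+o(1))\ell(m)$ and
\[
0\le\sum_{j\le am}(a_j-b_{N,j})\le\lambda_N\sum_{j\le am}\ell(j)=o(\ell(m)).
\]
Finally, $\sigma_aL(m)\le Q_N\le L(N)$ for every fixed $a$, which gives (iii).
\end{proof}

\subsection{Weak limits and two reductions}

The next lemma is a weak form of the first-order theorems of \cite{Xu,Yu}. We need it at two scales and include the short proof.

\begin{lemma}[Weak limits]\label{l:weak}
Let $n=m$ or $n=N$, and put $G_n(s)=(B_nL(m))^{-1}\sum_{1\le i\le ns}X_{N,i}$ for $s\in[0,1]$. The finite-dimensional distributions of $G_n$ converge to those of $Z$, and
\[
\lim_{\eta\downarrow0}\limsup_{N\to\infty}\Pp\Bigl(\sup_{s\le\eta}|G_n(s)|>\tfrac12\Bigr)=0 .
\]
\end{lemma}

\begin{proof}
We first check that $\E|\sum_{j>n}b_{N,j}\eps_{-j}|\le CB_n\ell(n)/n$. For $\alpha=2$, compute the variance. For $\alpha<2$, split each innovation at the level $B_n$ and center both parts. Fix $p\in(1,\alpha)$. By Karamata's theorem the small part has second moment $O(B_n^2/n)$, and the large part has $p$th absolute moment $O(B_n^p/n)$. The von Bahr--Esseen inequality gives the bound. The lags $j>n$ therefore contribute $O_\Pp(\ell(n)/L(m))=o_\Pp(1)$ to $G_n$, uniformly in $s$.

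Let $U_n$ be the two-sided partial-sum process of the innovations, with time scaled by $n$ and space by $B_n$. It converges to $Z$ in $J_1$ on $[-1,1]$. The remaining lags contribute $\sum_{j\le n}\mu_j\{U_n(s-j/n)-U_n(-j/n)\}$. By Lemma~\ref{l:scale}, $\sum_{j\le\eta n}\mu_j\to1$ for every $\eta\in(0,1]$. Thus, uniformly in $s$,
\[
|G_n(s)-U_n(s)|\le\sup_{0\le v\le\eta}\bigl(|U_n(s-v)-U_n(s)|+|U_n(-v)|\bigr)+o_\Pp(1).
\]
Both assertions follow, since $Z$ has no fixed discontinuities.
\end{proof}

\begin{lemma}[Arbitrary normalizations]\label{l:norm}
Suppose that $r_N\to0$ and that $\Delta_{M_1}(Y_N,Z;r_N)$ does not tend to $1$. Then there are $\delta>0$, $C_0\ge1$, and, along a subsequence, numbers $s_N\in[C_0^{-1},C_0]$ and couplings such that
\begin{equation}\label{eq:contra}
\Pp\{d_{M_1}(\bar S_N,s_NZ)\le C_0r_N\}\ge\delta .
\end{equation}
\end{lemma}

\begin{proof}
Along a subsequence there are couplings for which $d_{M_1}(Y_N,Z)\le r_N$, and hence $|Y_N(1)-Z(1)|\le r_N$, with probability at least $\delta$. Put $s_N=q_N/L(m)$. By Lemma~\ref{l:weak}, $s_NY_N(1)=\bar S_N(1)$ converges in law to $Z(1)$, which has no atom at zero. So neither $0$ nor $\infty$ is a limit point of $s_N$. It remains to use $d_{M_1}(sx,sy)\le(1\vee s)\,d_{M_1}(x,y)$.
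\end{proof}

\begin{lemma}[Replacing the innovations]\label{l:replace}
Suppose that $\alpha=2$ or that \eqref{eq:tail} holds. For some $c>0$ there are couplings with $\|\bar S_N-S_N^*\|=O_\Pp(N^{-c})$, where
\[
S_N^*(t)=\sum_{j\ge1}\mu_j\{Z(t_N-j/N)-Z(-j/N)\},\qquad t_N=\lfloor Nt\rfloor/N .
\]
\end{lemma}

\begin{proof}
We can couple the innovations with i.i.d.\ copies $\zeta_j$ of $Z(1)$ so that, for some $\gamma<1/\alpha$, the sums of $\eps_j-\zeta_j$ over subintervals of $[-n,n]$ are uniformly $O(n^\gamma)$ almost surely. For $\alpha=2$ this is the strong approximation with error $o(n^{1/(2+\delta)})$ of \cite{KMT,Major}, applied on each half-line.

For $\alpha<2$ use the quantile coupling. We have $\Pp(\pm Z(1)>x)=p_\pm x^{-\alpha}+O(x^{-2\alpha})$ by \cite[Section 2.5]{Zol}. Together with \eqref{eq:tail}, this shows that the two quantile functions differ at $u$ by $O((u\wedge(1-u))^{-1/\alpha+c_1})$ for some $c_1>0$. So $\eps_j-\zeta_j$ is centered and belongs to $L^p$ for some $p\in(\alpha,2)$. The Marcinkiewicz--Zygmund strong law applies.

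Choose $c_2>0$ with $(1+c_2)\gamma<1/\alpha$, and let $M=N^{1+c_2}$. Replacing $\eps$ by $\zeta$ changes the contribution of the lags $j\le M$ to $S_N$ by $O(L(M)M^\gamma)$, uniformly. For $1<p<\alpha$ and either set of innovations, the von Bahr--Esseen inequality bounds the expected uniform norm of the contribution of the other lags by
\[
CN\Bigl(\sum_{j>M}a_j^p\Bigr)^{1/p}=N^{1/p-c_2(1-1/p)+o(1)} .
\]
For $p$ close to $\alpha$ the exponent is below $1/\alpha$. Divide by $N^{1/\alpha}L(m)$ and use self-similarity.
\end{proof}

Since $\kappa=N^{o(1)}$, this error is negligible compared with every power of $\kappa$.

\subsection{Drifts and truncated variation}

A \emph{drift} is an adapted absolutely continuous process $h$ with $h(0)=0$ and finite energy $\En(h)=\int_0^1h'(t)^2\dd t$. In the next two lemmas the filtration is arbitrary, and $W$ is a Brownian motion with respect to it.

\begin{lemma}[Cost of a drift]\label{l:girs}
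For every drift $h$ and every $a>0$,
\[
d_{\rm TV}(W+h,W)\le2\Phi(a/2)-1+\Pp\{\En(h)>a^2\}.
\]
\end{lemma}

\begin{proof}
Stopping $h$ when its energy reaches $a^2$ accounts for the last term, so assume that $\En(h)\le a^2$. Let $M=-\int_0^1h'\dd W$ and $\Lambda=e^{M-\En(h)/2}$. By Girsanov's theorem, $W+h$ is a Brownian motion under $\Lambda\dd\Pp$. The distance is therefore at most $\E(1-\Lambda)_+$.

Take an independent standard normal $G$ and put $M'=M+(a^2-\En(h))^{1/2}G$. Since $\E e^{isM+s^2\En(h)/2}=1$, the variable $M'$ is $N(0,a^2)$. Also $\E[e^{M'-a^2/2}\mid M,\En(h)]=\Lambda$. By Jensen's inequality, $\E(1-\Lambda)_+\le\E(1-e^{M'-a^2/2})_+=2\Phi(a/2)-1$.
\end{proof}

The next construction corrects only the large errors at each scale, as is done in Haar coordinates in \cite{LW}. Our version is adapted.

\begin{lemma}[Pursuit]\label{l:track}
Let $Y$ be continuous and adapted, with $Y(t)=0$ for $t\le t_0$, where $0\le t_0<1$. Suppose that
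\[
\|Y(t)-Y(s)\|_{32}\le\rho\,(|t-s|/\tau)^{1/4}\qquad\text{for } s,t\in[0,1],\ |t-s|\le\tau .
\]
Then there is a drift $h$ with $\|Y-h\|\le13\rho$ and $\E\En(h)\le C(1-t_0)\rho^2/\tau^2$, where $C$ is absolute.
\end{lemma}

\begin{proof}
Let $Y_k(t)$ be the average of $Y$ over $[t-2^{-k}\tau,t]$, and let $D_k=Y_{k+1}-Y_k$. Then $Y=Y_0+\sum_{k\ge0}D_k$, and
\[
\|Y_0'(t)\|_2\le\rho/\tau,\qquad \|D_k(t)\|_{32}\le2\rho2^{-k/4},\qquad\|D_k'(t)\|_4\le C\rho2^{3k/4}/\tau .
\]
Put $c_k=\rho2^{-k/8}$ and $h=Y_0+\sum_k\operatorname{sgn}(D_k)(|D_k|-c_k)_+$. The $k$th summand has derivative $D_k'\1_{\{|D_k|>c_k\}}$. By Markov's inequality, $\Pp(|D_k(t)|>c_k)\le C2^{-4k}$. By H\"older's inequality, this derivative has $L^2(\Pp)$ norm at most $C\rho2^{-k/4}/\tau$. All terms vanish before $t_0$, so summation shows that $h$ is a drift with the stated energy. Finally, $\|Y-h\|\le\sum_kc_k\le13\rho$.
\end{proof}

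Suppose that $\gamma$ is progressively measurable, vanishes before $t_0$, and satisfies $\sup_t\|\gamma_t\|_{32}\le g$. By the Burkholder--Davis--Gundy and Minkowski inequalities, the lemma applies to $\int\gamma\dd W$ with $\rho=Cg\sqrt\tau$. For every $\tau>0$ we obtain a drift with
\begin{equation}\label{eq:mart}
\Bigl\|\int_0^\cdot\gamma\dd W-h\Bigr\|\le Cg\sqrt\tau,\qquad\E\En(h)\le C(1-t_0)\frac{g^2}\tau .
\end{equation}
Taking $\gamma\equiv\theta$ and $\sqrt\tau=r/(C|\theta|)$, and applying Lemma~\ref{l:girs}, we get
\begin{equation}\label{eq:scaleU}
\Delta_U((1+\theta)W,W;r)\longrightarrow0\qquad\text{as }\theta^2/r\to0 .
\end{equation}

The truncated variation of $x\in D[0,1]$ at level $c>0$ is
\[
V^c(x)=\sup_{0\le t_0<\dots<t_k\le1}\sum_{i=1}^k\bigl(|x(t_i)-x(t_{i-1})|-c\bigr)_+ .
\]
It satisfies $V^c(\sigma x)=\sigma V^{c/\sigma}(x)$ for $\sigma>0$. The theorem of {\L}ochowski and Mi{\l}o\'s \cite{LM} gives
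\begin{equation}\label{eq:LM}
V^c(W)-\frac1c\ \Longrightarrow\ N\Bigl(0,\frac13\Bigr)\qquad\text{as }c\downarrow0 .
\end{equation}

\begin{lemma}[Stability]\label{l:tv}
If $d_{M_1}(x,y)\le r$, then $V^{c+2r}(x)\le V^c(y)$. If $h$ is absolutely continuous, then $|V^c(x+h)-V^c(x)|\le\En(h)^{1/2}$.
\end{lemma}

\begin{proof}
The sum defining $V^c$ is convex in the sampled values. Sample points on a vertical segment of the completed graph can therefore be moved to its ends, preserving their order, without decreasing the sum. So $V^c(x)$ equals the truncated variation of the spatial component of any parametric representation of $x$. For $r'>r$, choose representations of $x$ and $y$ within $r'$ of each other. Their increments differ by at most $2r'$, so $V^{c+2r'}(x)\le V^c(y)$. Let $r'\downarrow r$. The second claim follows from $\int_0^1|h'|\le\En(h)^{1/2}$.
\end{proof}

\section{Proof of the Gaussian theorems}\label{s:gauss}

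In this section $\alpha=2$, so $\kappa^2=m/N$.

\subsection{Decomposition at the critical lag}

\begin{proposition}\label{p:dec}
There is a constant $C_1$ such that, for every fixed $a>0$ and all large $N$, one can write $\bar S_N=\sigma_aW+h+e$ on a suitable probability space, where $h$ is a drift and
\[
\E\En(h)\le C_1/a,\qquad\Pp\{\|e\|>C_1\sqrt a\,\kappa^2\}\longrightarrow0 .
\]
\end{proposition}

\begin{proof}
Let $X$ be the polygonal interpolation of $S_N^*$. It is adapted, because all lags are at least one. The steps of $S_N^*$ are Gaussian with variance $O(1/N)$. With Lemma~\ref{l:replace} this gives $\|\bar S_N-X\|=o_\Pp(\kappa^2)$.

Put $n=\lfloor am\rfloor$, $\tau=n/N\sim a\kappa^2$ and $Y=X-\sigma_aW$. Take grid points $s<t$ with $t-s=k/N$ and $k\le n$, and write $\omega_j=W(t-j/N)-W(s-j/N)$. Then
\[
Y(t)-Y(s)=\sum_{j\le k}\mu_j(\omega_j-\omega_0)-\omega_0\sum_{k<j\le n}\mu_j+\sum_{j>k}\mu_j\omega_j .
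\]
Splitting the last term into its $k$ one-step increments, we find
\[
\sqrt N\,\|Y(t)-Y(s)\|_2\le2\sum_{j\le k}\mu_j\sqrt j+\sqrt k\sum_{k<j\le n}\mu_j+k\Bigl(\sum_{j>k}\mu_j^2\Bigr)^{1/2}.
\]
By \eqref{eq:potter} with $\eta=1/4$, each term is at most $C\kappa(nk)^{1/4}$. Thus
\begin{equation}\label{eq:incr}
\|Y(t)-Y(s)\|_2\le C\kappa\sqrt\tau\,(|t-s|/\tau)^{1/4},
\end{equation}
with $C$ independent of $a$. Inside one grid cell the left side is at most $C|t-s|^{1/2}$. This also gives \eqref{eq:incr}, because there $(|t-s|/\tau)^{1/4}\le n^{-1/4}\le\kappa$. Hence \eqref{eq:incr} holds whenever $|t-s|\le\tau$. Since $Y$ is Gaussian, it holds in $L^{32}$ as well. Apply Lemma~\ref{l:track} with $\rho=C\kappa\sqrt\tau$.
\end{proof}

\subsection{The optimal order}

\begin{proof}[Proof of Theorem~\ref{t:order}]
(i) Apply Lemma~\ref{l:girs} to the drift $h/\sigma_a$ from Proposition~\ref{p:dec}. It gives
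\[
\lim_{a\to\infty}\limsup_{N\to\infty}\Delta_U(\bar S_N,\sigma_aW;r_N/2)=0 .
\]
For fixed $a$ we have $(\sigma_a-1)^2=O(\kappa^2)=o(r_N)$. Conclude with \eqref{eq:scaleU} and \eqref{eq:glue}.

(ii) If the assertion fails, then \eqref{eq:contra} holds along a subsequence. Put $r=C_0r_N=o(\kappa^2)$. Fix $a\in(0,1]$ and let $c=\sqrt a\,\kappa$. By Proposition~\ref{p:dec} and Lemma~\ref{l:tv}, with probability tending to one,
\[
V^{c(1+2C_1\kappa)}(\sigma_aW)-\En(h)^{1/2}\le V^c(\bar S_N)\le V^{c(1-2C_1\kappa)}(\sigma_aW)+\En(h)^{1/2}.
\]
Multiply by $c$. Use \eqref{eq:LM}, $c\le\kappa$, and $\E[c^2\En(h)]\le C_1\kappa^2$. We obtain a constant $K$, independent of $a$, such that
\[
\limsup_N\Pp\{|cV^c(\bar S_N)-\sigma_a^2|>K\kappa\}<\delta/2 .
\]
On the event in \eqref{eq:contra}, $V^c(\bar S_N)$ lies between the two numbers $V^{c\pm2r}(s_NZ)$. Since $r/c=o(\kappa)$, \eqref{eq:LM} allows us to increase $K$, independently of $a$, so that
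\[
\limsup_N\Pp\Bigl\{\max_\pm|cV^{c\pm2r}(s_NZ)-s_N^2|>K\kappa\Bigr\}<\delta/2 .
\]
The three favorable events then intersect. So the deterministic inequality $|\sigma_a^2-s_N^2|\le2K\kappa$ holds for large $N$ in the subsequence. Using it for $a$ and for $1$ gives $|\sigma_a^2-\sigma_1^2|\le4K\kappa$. But $\sigma_1^2-\sigma_a^2=(2\log(1/a)+o(1))\kappa$, which is a contradiction for small $a$.
\end{proof}

\subsection{Two Brownian motions with nearly equal variances}

\begin{proposition}\label{p:two}
For $*\in\{J_1,M_1\}$ and $x>0$,
\[
\lim_{\theta\to0,\ \theta\ne0}\Delta_*((1+\theta)W,W;x\theta^2)=2\Phi\Bigl(\frac{\sqrt3}{4x}\Bigr)-1 .
\]
\end{proposition}

\begin{proof}
\emph{Lower bound in $M_1$.} In an arbitrary coupling, write the two processes as $\sigma_+W_+$ and $\sigma_-W_-$, where $\sigma_+>\sigma_-$ are the numbers $1$ and $1+\theta$. Let $c=2x|\theta|$ and
\[
T_+=V^{c+2x\theta^2}(\sigma_+W_+)-\frac{\sigma_-^2}c,\qquad T_-=V^c(\sigma_-W_-)-\frac{\sigma_-^2}c .
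\]
We have
\[
\frac{\sigma_+^2}{c(1+|\theta|)}-\frac{\sigma_-^2}{c}=\frac{|\theta|+O(\theta^2)}{2x|\theta|}\longrightarrow\frac1{2x}.
\]
By \eqref{eq:LM}, $T_+\Rightarrow N(1/(2x),1/3)$ and $T_-\Rightarrow N(0,1/3)$. If the $M_1$ distance is at most $x\theta^2$, then $T_+\le T_-$ by Lemma~\ref{l:tv}. The probability that the distance exceeds $x\theta^2$ is therefore at least
\[
\Pp\Bigl(T_+>\frac1{4x}\Bigr)-\Pp\Bigl(T_->\frac1{4x}\Bigr)\longrightarrow2\Phi\Bigl(\frac{\sqrt3}{4x}\Bigr)-1 .
\]

\emph{Upper bound in $J_1$.} Constants may now depend on $x$.

\emph{Step 1: the drift.} Put $r=x|\theta|$. Let $u_t$ be the Skorokhod reflection of $W/r$ in $[-1,1]$, with $u_0=0$. If $f\in C^2$ and $f'(\pm1)=0$, It\^o's formula has no boundary term:
\[
\mathrm df(u_t)=r^{-1}f'(u_t)\dd W_t+\tfrac12r^{-2}f''(u_t)\dd t .
\]
Let $g(u)=(3u-u^3)/2$ and $p(u)=(3u^2-1)/2=1-g'(u)$. Taking $f=g$ gives the identity
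\begin{equation}\label{eq:key}
(1+\theta)W_t=\theta r\,g(u_t)+\int_0^t(1+\theta p(u_s))\dd W_s+h_0(t),\qquad h_0(t)=\frac{3\theta}{2r}\int_0^tu_s\dd s .
\end{equation}
Since $|g|\le1$ on $[-1,1]$, the first term on the right is at most $x\theta^2$ in modulus. Taking $f(u)=(1-u^2)^2/4$, for which $f''=2p$, gives
\begin{equation}\label{eq:erg}
\int_s^tp(u_v)\dd v=r^2\{f(u_t)-f(u_s)\}-r\int_s^tf'(u_v)\dd W_v .
\end{equation}
In particular $\int_0^1u_s^2\dd s\to1/3$, and so $\En(h_0)\to3/(4x^2)$, in probability.

\emph{Step 2: the clock.} We construct a clock that nearly removes the variable volatility in \eqref{eq:key}, stays within $o_\Pp(\theta^2)$ of the identity, and ends exactly at time $1$. Let $\eta=|\theta|^{1/2}$ and
\[
\Gamma_t=2\theta\int_0^{t\wedge(1-\eta)}p(u_s)\dd s,\qquad
A_t=t+\frac1\eta\int_{t-\eta}^t(\Gamma_t-\Gamma_s)\dd s,
\]
where $\Gamma_t=0$ for $t<0$. Then $A$ is adapted, $A_0=0$, $A_1=1$, and
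\[
A_t'=1+2\theta p(u_t)\1_{\{t\le1-\eta\}}-\eta^{-1}(\Gamma_t-\Gamma_{t-\eta})=1+O(|\theta|)
\]
with a deterministic bound. Thus $A$ is an increasing homeomorphism of $[0,1]$ for small $\theta$. The stochastic integral in \eqref{eq:erg} has a uniformly bounded integrand, so its modulus of continuity at scale $\eta$ tends to zero in probability. Consequently
\begin{equation}\label{eq:clock}
\|A-\mathrm{id}\|=o_\Pp(\theta^2).
\end{equation}

\emph{Step 3: the residual martingale.} Put $\gamma_t=1+\theta p(u_t)-\sqrt{A_t'}$. We always have $|\gamma_t|\le C|\theta|$. For $t\le1-\eta$, Taylor's formula and \eqref{eq:erg} give the better bound
\[
\|\gamma_t\|_{32}\le C\theta^2+C\eta^{-1}|\theta|(r^2+r\sqrt\eta)\le C|\theta|^{7/4}.
\]
Apply \eqref{eq:mart} with $\tau=|\theta|^{9/4}$ separately to the restrictions of $\gamma$ to $[0,1-\eta]$ and $(1-\eta,1]$. The expected energies are $O(|\theta|^{5/4})$ and $O(\eta\theta^2/\tau)=O(|\theta|^{1/4})$. The sum $h_1$ of the two drifts satisfies
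\[
\Bigl\|\int_0^\cdot\gamma\dd W-h_1\Bigr\|\le C|\theta|^{17/8},\qquad\E\En(h_1)\to0 .
\]

\emph{Step 4: conclusion.} Let $h=h_0+h_1$ and $R=\int_0^\cdot\sqrt{A'}\dd W+h$. By \eqref{eq:key},
\[
\|(1+\theta)W-R\|\le(x+o(1))\theta^2 .
\]
Fix $x'>x$. By \eqref{eq:clock}, $d_{J_1}((1+\theta)W,R\circ A^{-1})\le x'\theta^2$ with probability tending to one. By L\'evy's characterization, $R\circ A^{-1}$ is a Brownian motion in the time-changed filtration plus the drift $h\circ A^{-1}$. The energy of this drift is $\int_0^1h'(t)^2/A_t'\dd t$, which tends to $3/(4x^2)$ in probability. Lemma~\ref{l:girs} and \eqref{eq:glue} give
\[
\limsup_{\theta\to0}\Delta_{J_1}((1+\theta)W,W;x'\theta^2)\le2\Phi\Bigl(\frac{\sqrt3}{4x}\Bigr)-1 .
\]
Let $x\uparrow x'$ and use $d_{M_1}\le d_{J_1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exact}]
The choice $q_N=Q_N$ satisfies the hypotheses by Lemma~\ref{l:scale}(iii). Apply Theorem~\ref{t:order}(i) with $r_N=\kappa|\theta_N|=o(\theta_N^2)$. Since $Y_N=(1+\theta_N)\bar S_N$, it gives
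\[
\Delta_U(Y_N,(1+\theta_N)W;2r_N)\to0 .
\]
The limit now follows from Proposition~\ref{p:two}, \eqref{eq:glue}, and continuity in $x$. In the uniform metric the lower bound follows from that for $M_1$, and the upper bound from \eqref{eq:scaleU}.
\end{proof}

\section{Proof of the stable theorem}\label{s:stable}

Let $1<\alpha<2$. Changing all signs if necessary, we assume that $p_+>0$. We use the standard bound
\begin{equation}\label{eq:max}
\Pp\Bigl(\sup_{0\le s\le u}|Z(s)|>y\Bigr)\le Cuy^{-\alpha}.
\end{equation}

In the first two subsections we assume \eqref{eq:tail} and $r_N/\kappa\to\infty$. Put
\[
\tau=2m/N=2\kappa^\alpha,\qquad w_j=\mu_j/\sigma_1,\qquad\sigma=\sigma_1L(m)/Q_N .
\]
Then $\sum_{j\le m}w_j=1$, the $w_j$ satisfy \eqref{eq:potter} with $n=m$, and $\sigma=1+O(\kappa^{1-\eta})$ for every $\eta>0$. By Lemma~\ref{l:replace}, we may replace $Y_N$ by $\sigma(X-X(0)+D)$, where
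\begin{equation}\label{eq:XD}
X(t)=\sum_{j\le m}w_jZ(t_N-j/N),\qquad D(t)=\sum_{j>m}w_j\{Z(t_N-j/N)-Z(-j/N)\}.
\end{equation}

\subsection{Absorbing the long lags}

For a process $H$, let $\xi_k(H)$ be its oscillation on $[k\tau,(k+1)\tau]$, where $0\le k\le1/\tau$. We claim that
\begin{equation}\label{eq:osc}
\sum_k\xi_k(D)^2=O_\Pp(\kappa^2).
\end{equation}
Indeed, $\xi_k(D)$ is at most the sum of the moduli of $2m$ steps of $D$. Each step has the law of $Z(1)$ multiplied by
\[
N^{-1/\alpha}\Bigl(\sum_{j>m}w_j^\alpha\Bigr)^{1/\alpha}\le C\kappa\tau^{1/\alpha}/m .
\]
The weak $L^\alpha$ quasinorm is equivalent to a norm, because $\alpha>1$. Hence $\Pp(\xi_k(D)>\kappa y)\le C\tau y^{-\alpha}$. The probability that some $\xi_k(D)$ exceeds $K\kappa$ is thus at most $CK^{-\alpha}$. The squares of those not exceeding $K\kappa$ have expected sum at most $CK^{2-\alpha}\kappa^2$. This proves \eqref{eq:osc}.

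\begin{lemma}[Absorption]\label{l:absorb}
Let $H=H_N$ be c\`adl\`ag and adapted, with $H(0)=0$ and $\sum_k\xi_k(H)^2=O_\Pp(\kappa^2)$. Then $\Delta_U(Z+H,Z;r_N)\to0$.
\end{lemma}

\begin{proof}
Choose $R\to\infty$ with $R^2\kappa=o(r_N)$, and put $\rho=R\kappa$. Fix a probability density $f$ supported in $[1,2]$ with $\sqrt f\in C^1(\mathbb R)$. For some $c>0$ we have $\nu(\mathrm dx)\ge c\rho^{-\alpha-1}f(x/\rho)\dd x$. So on $[0,\infty)$ we may write $Z$ as a sum of two independent L\'evy processes, one of which is compound Poisson with rate $c\rho^{-\alpha}$ and jumps $\rho V$, where $V$ has density $f$. Call its jumps marked.

Let $\chi_k$ indicate that the cell $(k\tau,(k+1)\tau]$ contains a marked jump. Then $\pi:=\E\chi_k\asymp R^{-\alpha}$. Let $\rho V_k$ be the first such jump, taking an independent dummy variable if there is none. The $V_k$ are i.i.d. They are independent of the $\sigma$-field $\mathcal G$ generated by all the remaining ingredients of $Z$, including the marked times.

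Fix $K$, and let $d_k=H(k\tau)-H((k-1)\tau)$ for $k\ge1$. Replace $d_k$ by zero from the first index at which $\sum_{i\le k}d_i^2>K\kappa^2$. The probability that this occurs has an upper limit that tends to zero as $K\to\infty$. Define
\[
y_0=0,\qquad y_{k+1}=(1-\chi_k)y_k+d_{k+1}.
\]
Since $\chi_k$ is independent of $y_k$,
\[
\E y_{k+1}^2\le(1+\tfrac\pi2)(1-\pi)\E y_k^2+(1+\tfrac2\pi)\E d_{k+1}^2\le(1-\tfrac\pi2)\E y_k^2+\tfrac3\pi\E d_{k+1}^2 .
\]
Summing gives $\sum_k\E y_k^2\le6K\kappa^2/\pi^2$.

Form $Z^*$ from $Z$ by adding $y_k$ to the first marked jump of cell $k$ whenever $\chi_k=1$. The recursion gives $\sum_{i<k}\chi_iy_i=\sum_{i\le k}d_i-y_k$. So, if no replacement occurred,
\[
\|Z+H-Z^*\|\le\max_k|y_k|+\max_k\xi_k(H)=O_\Pp(R^2\kappa)=o_\Pp(r_N).
\]

It remains to prove that $d_{\rm TV}(Z^*,Z)\to0$. The process $Z^*$ is obtained by changing $V_k$ to $V_k+s_k$, where $s_k=\chi_ky_k/\rho$. These shifts satisfy
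\[
\E\sum_ks_k^2\le\frac{6K\kappa^2}{\pi\rho^2}\le CKR^{\alpha-2}\longrightarrow0 .
\]
Given $\mathcal G$, each $s_k$ is a function of $V_0,\dots,V_{k-1}$. Fix a small $\eta>0$. After stopping the shifts, which matters only on an event of vanishing probability, we may assume that $\sum_ks_k^2\le\eta$ identically.

The map $(V_k)\mapsto(V_k+s_k)$ is triangular and invertible. Its image has conditional density $\prod_kf(v_k-s_k)$, with $s_k$ now expressed through $v_0,\dots,v_{k-1}$. We apply the usual product argument for Hellinger affinities. Put $a(s)=\int\sqrt{f(v)f(v-s)}\dd v\ge1-Cs^2$. Integrating from the last coordinate to the first gives
\[
\int\prod_k\frac{\sqrt{f(v_k)f(v_k-s_k)}}{a(s_k)}\dd v=1 .
\]
Since $\prod_ka(s_k)\ge1-C\eta$, the affinity of the two conditional laws is at least $1-C\eta$. Their total variation distance is at most $C\sqrt\eta$. Let $N\to\infty$, then $\eta\downarrow0$, and finally $K\to\infty$.
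\end{proof}

\begin{lemma}[Change of scale]\label{l:sigma}
We have $\Delta_U(\sigma Z,Z;r_N)\to0$.
\end{lemma}

\begin{proof}
Let $y=\kappa^{1/4}$. Write $Z(t)=P(t)-\beta t+Z^0(t)$, where $P$ is the sum of the jumps of modulus above $y$ and $Z^0$ is the compensated sum of the others. Then $|\beta|\le Cy^{1-\alpha}$ and $\|Z^0\|=O_\Pp(y^{1-\alpha/2})$. Now
\[
\sigma Z(t)=\{\sigma P(t)-\beta t+Z^0(t)\}-(\sigma-1)\beta t+(\sigma-1)Z^0(t).
\]
The last term is uniformly $o_\Pp(\kappa)$. The L\'evy measures of $\sigma P$ and $P$ differ by $O(|\sigma-1|y^{-\alpha})=o(1)$ in total variation. So the process in braces is at total variation distance $o(1)$ from $Z$. Finally, the deterministic function $H(t)=-(\sigma-1)\beta t$ satisfies $\sum_k\xi_k(H)^2\le C(\sigma-1)^2\beta^2\tau=o(\kappa^2)$. Apply Lemma~\ref{l:absorb}.
\end{proof}

\subsection{The short lags}

\begin{lemma}\label{l:short}
For $X$ and $D$ in \eqref{eq:XD}, $d_{M_1}(X+D,Z+D)=O_\Pp(\kappa)$.
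\end{lemma}

\begin{proof}
Let $\rho\to0$ with $\rho/\kappa\to\infty$. It suffices to bound the distance by $C\rho$ with probability tending to one. Note that $\tau\rho^{-\alpha}\to0$. List the jumps of $Z$ in $[-1,1]$ of modulus above $\rho$, with times $T_i$ and sizes $J_i$. Put
\[
u_i=\tau(1\wedge J_i^2),\qquad I_i=[T_i,T_i+u_i).
\]
Let $k_0$ be the least integer with $2^{-k_0/2}\le\rho$. The following events have probability tending to one.
\begin{enumerate}[label=(E\arabic*)]
\item No $T_i$ lies in $[-\tau,0]\cup[1-\tau,1]$, and $\max_k\xi_k(D)\le\rho$.
\item For every $i$, $|Z-Z(T_i)|\le\rho/2$ on the closure of $I_i$. In particular, these closures are disjoint.
\item For $0\le k\le k_0$ and $-1\le s\le t\le1$ with $t-s\le2^{-k}\tau$,
\[
|Z(t)-Z(s)|\le3\cdot2^{-k/2}+\sup_{s<v\le t}|Z(v)-Z(v-)| .
\]
\end{enumerate}
For (E1), use $\tau\rho^{-\alpha}\to0$ and \eqref{eq:osc}. By the strong Markov property and \eqref{eq:max}, (E2) fails with probability at most $C\tau\rho^{-\alpha}\int(1\wedge x^2)\nu(\mathrm dx)$.

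For (E3), put $u=2^{-k}\tau$ and $y=2^{-k/2}$. Take $O(1/u)$ windows of length $2u$ such that each admissible $[s,t]$ lies in one of them. Within a window the inequality holds unless $Z$ moves by more than $y$ from its initial value and then again by more than $y$ from its value at that first exit. This has probability at most $C(uy^{-\alpha})^2$. The total probability of failure is at most
\[
C\tau\sum_{k\le k_0}2^{k(\alpha-1)}\le C\tau\rho^{2-2\alpha}\le C\kappa^{2-\alpha}.
\]

Work on these events. Fix $t\in[0,1]$ and $k\le k_0$. A jump in $(t-2^{-k}\tau,t]$ of modulus above $2\cdot2^{-k/2}$ is one of the $J_i$, and it has $u_i\ge2^{-k}\tau$. For that jump $t\in I_i$, and there is at most one $i$ with $t\in I_i$. Apply (E3), on each side of $T_i$ if necessary. For $0\le v\le2^{-k}\tau$ we obtain
\begin{equation}\label{eq:onejump}
\Bigl|Z(t)-Z(t-v)-\sum_iJ_i\1_{\{t\in I_i,\ t-v<T_i\}}\Bigr|\le10\cdot2^{-k/2}.
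\end{equation}

Use this with $v=t-t_N+j/N\le(j+1)/N\le2j/N$, and average with the weights $w_j$. For $k<k_0$, the indices $2^{-k-1}m<j\le2^{-k}m$ have total weight at most $C\kappa2^{k/4}$. Their errors sum over $k$ to at most $C\kappa$. The indices $j\le2^{-k_0}m$ contribute an error of at most $10\rho$. Thus, uniformly on $[0,1]$,
\[
X(t)=Z(t)-\sum_iJ_i\phi_i(t)\1_{I_i}(t)+O(\rho),\qquad\phi_i(t)=\sum_{j\le m}w_j\1_{\{t_N-j/N<T_i\}} .
\]
Each $\phi_i$ is nonincreasing, with values in $[0,1]$. Let $\phi_i^*$ be its left limit at $T_i+u_i$. If $|J_i|\ge1$, then $\phi_i^*=0$, because $(m+1)/N<\tau$. If $|J_i|<1$, only indices $j\ge mJ_i^2$ contribute, and \eqref{eq:potter} gives $\phi_i^*\le C\kappa|J_i|^{-1/2}$. In both cases $|J_i|\phi_i^*\le C\kappa$.

Define paths $x$ and $z$ to equal $Z+D$ outside $\bigcup_iI_i$. On $I_i$ put
\[
z(t)=(Z+D)(T_i-)+J_i,\qquad x(t)=z(t)-J_i(\phi_i(t)-\phi_i^*).
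\]
By (E1), (E2) and the preceding estimates, $\|z-(Z+D)\|+\|x-(X+D)\|\le C\rho$. Over $I_i$, both completed graphs run monotonically from the height $(Z+D)(T_i-)$ to that height plus $J_i$. Match points of equal height there, and identical points elsewhere. This gives $d_{M_1}(x,z)\le\tau\le\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:stable}(i)]
By \eqref{eq:max}, $X(0)=O_\Pp(\kappa)$. Lemma~\ref{l:short} takes us from $\sigma(X-X(0)+D)$ to $\sigma(Z+D)$. Lemma~\ref{l:absorb} and \eqref{eq:osc} take us to $\sigma Z$, and Lemma~\ref{l:sigma} to $Z$. Each step can be made with error at most $r_N/4$, outside an event of vanishing probability. Conclude with Lemma~\ref{l:replace} and \eqref{eq:glue}.
\end{proof}

\subsection{The lower bound}

We now drop \eqref{eq:tail}. Suppose that Theorem~\ref{t:stable}(ii) fails, so that \eqref{eq:contra} holds along a subsequence. Put $r=C_0r_N=o(\kappa)$; we may assume that $r>0$.

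Say that a path $x$ has an \emph{$(a,K)$-pattern} if there are times $t_0<t_1<t_2<t_3\le t_0+m/N$ in $[0,1]$ such that
\begin{gather}
x(t_1)-x(t_0)\ge a,\qquad x(t_1)-x(t_2)>3r,\qquad x(t_3)-x(t_2)\ge K\kappa,\label{eq:pat1}\\
x(t)-x(s)\ge-\kappa\qquad\text{for }t_0\le s\le t\le t_3 .\label{eq:pat2}
\end{gather}

\begin{lemma}\label{l:patS}
There is $a>0$ such that, for every $K>0$, the path $\bar S_N$ has an $(a,K)$-pattern with probability at least $1-\delta/2$ for large $N$.
\end{lemma}

\begin{proof}
Call an index $1\le i\le N/2$ large if $\eps_i/B_N\in[2a,1]$. The probability that no large index exists tends to $\exp(-\nu[2a,1]/2)$. Choose $a$ so that this is below $\delta/4$.

For $0\le k\le m$, separate the contribution of $\eps_i$:
\begin{equation}\label{eq:resp}
\bar S_N\Bigl(\frac{i+k}N\Bigr)-\bar S_N\Bigl(\frac iN\Bigr)=\frac{\eps_i}{B_N}\sum_{j\le k}\mu_j+\kappa\,G^{(i)}(k/m).
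\end{equation}
The step process $G^{(i)}$ is independent of $\eps_i$, and its law does not depend on $i$. Moreover $\|G^{(0)}-G_m\|\le|\eps_0|/B_m$, so the conclusions of Lemma~\ref{l:weak} hold for it.

Fix $\eta>0$. Choose $s_3\in(0,1)$ so that, with probability above $1-\eta$ for large $N$,
\begin{equation}\label{eq:g1}
\sup_{s\le s_3}|G^{(i)}(s)|\le1/2 .
\end{equation}
Put $s_*=s_3e^{-(K+1)/a}$, and divide $[s_*/2,s_*]$ into $M$ equal intervals. The increments of $Z$ over them are independent copies of $(s_*/(2M))^{1/\alpha}Z(1)$. Since $\alpha>1$, the probability that a given increment is below $-2/M$ tends to $\Pp(Z(1)<0)>0$ as $M\to\infty$. So we can fix $M$ such that, with probability above $1-\eta$ for large $N$, one of these intervals $[s_1,s_2]$ satisfies
\begin{equation}\label{eq:g2}
G^{(i)}(s_2)-G^{(i)}(s_1)<-2/M .
\end{equation}
By independence, the expected number of large indices for which \eqref{eq:g1} or \eqref{eq:g2} fails is at most $\eta\,\nu[2a,1]+o(1)$. Choose $\eta$ so that this is below $\delta/4$.

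Take a large index satisfying both conditions. Put $t_0=i/N$ and $t_l=(i+\lfloor ms_l\rfloor)/N$ for $l=1,2,3$. The first term on the right of \eqref{eq:resp} is nondecreasing, so \eqref{eq:g1} gives \eqref{eq:pat2}. By Lemma~\ref{l:scale}(ii) and $\log(s_2/s_1)\le1/M$, the three differences in \eqref{eq:pat1} are at least
\[
2a-o(1),\qquad\kappa\Bigl(\frac1M-o(1)\Bigr),\qquad\kappa\bigl(2(K+1)-1-o(1)\bigr),
\]
respectively. Since $r=o(\kappa)$, this proves \eqref{eq:pat1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:stable}(ii)]
Take $a$ from Lemma~\ref{l:patS}, let $K>4$, and put $z=s_NZ$. Call a jump big if the corresponding jump of $Z$ has modulus above $a/(4C_0)$. Since $Z$ is c\`adl\`ag, the following event has probability tending to one: after its big jumps are removed, $z$ oscillates by at most $a/2$ on every subinterval of $[0,1]$ of length $m/N+4r$.

Suppose that this event occurs, that $\bar S_N$ has an $(a,K)$-pattern, and that $d_{M_1}(\bar S_N,z)\le r$. By \eqref{eq:contra}, all three happen together with probability at least $\delta/2-o(1)$.

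Choose parametric representations within $3r/2$ of each other. The four pattern points correspond to ordered points $P_0,\dots,P_3$ on the completed graph of $z$. Their times differ by at most $m/N+3r$, and their heights satisfy
\[
z_1-z_0>a/2,\qquad z_1>z_2,\qquad z_3-z_2\ge(K-1)\kappa .
\]
Condition \eqref{eq:pat2} extends to the completed graph of $\bar S_N$. So between $P_0$ and $P_3$, the completed graph of $z$ never falls more than $2\kappa$ below an earlier height.

The first inequality forces the graph to traverse, between $P_0$ and $P_1$, part of the vertical segment of a big positive jump. Let $T$ be the time of this jump. The segment is traversed upwards and $z_2<z_1$, so $P_2$ comes after its top $(T,z(T))$. It follows that $z_2\ge z(T)-2\kappa$, and hence $z_3\ge z(T)+(K-3)\kappa$. Between the top and $P_3$, the height is at least $z(T)-2\kappa$. Therefore $z(T+\cdot)-z(T)$ first leaves $[-2\kappa,(K-4)\kappa]$ through the upper end.

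Let $\psi(K)$ be the probability that $Z$ first leaves $[-2,K-4]$ through the upper end. A centered nondegenerate L\'evy process goes below $-2$ at a finite time, and it is bounded until then. So $\psi(K)\to0$ as $K\to\infty$. By the strong Markov property at the big jumps and self-similarity, a time $T$ as above exists with probability at most $\nu(a/(4C_0),\infty)\,\psi(K)$. Hence
\[
\delta/2\le\nu\bigl(a/(4C_0),\infty\bigr)\,\psi(K)\qquad\text{for every }K>4,
\]
which is impossible.
\end{proof}

\subsection{Comments on extensions}

The coupling in Proposition~\ref{p:two} uses a time change, so it does not identify the limit in Theorem~\ref{t:exact} for the uniform metric. We also do not know whether the optimal probabilities converge at the thresholds $x\kappa_N^2$ in Theorem~\ref{t:order} and $x\kappa_N$ in Theorem~\ref{t:stable}. Finally, if $\lambda_Nm_N\to\infty$, the filter is cut off before the critical lag and Lemma~\ref{l:scale}(ii) fails. Our results make no assertion when Assumption~\ref{a:tem} does not hold.

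\end{document}
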